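# One forbidden objective value in the assignment problem: a nearly tight lower bound for linear relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolgui, Kovalyov and Quilliot treated forbidden objective values (gaps) in the knapsack problem by dynamic programming, and discussed extensions to path and assignment problems. For subsets of items and for paths in acyclic graphs with 0-1 profits, dynamic programming describes the solutions that avoid any given gaps by a linear program of polynomial size. We show that this fails for assignments, even approximately. We give an n × n 0-1 profit matrix and one forbidden value such that every linear relaxation of polynomial size, chosen independently of the resource coefficients, underestimates the minimum consumption of some 0-1 resource by a factor Ω(n/log³ n). A relaxation of size O(n²) achieves the factor n/2. Any constant factor requires 2^{Ω(n)} inequalities. No complexity assumption is used.

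**Keywords:** assignment problem, forbidden objective values, extended formulations, integrality gap.

## 1 Introduction

A solution of a discrete optimization problem may be unacceptable only because of its objective value. Dolgui, Kovalyov and Quilliot [6] studied the knapsack problem with such a restriction, and ended with a question about the assignment problem. We consider the assignment counterpart of their model.

An *assignment* is an n × n permutation matrix x, or equivalently a perfect matching of rows to columns. Let a and b be non-negative matrices of profits and resource consumptions. Let Γ be a set of forbidden integers, whose maximal intervals are called *gaps*.

**Problem A-Gaps:**

$$\max F(x)=\sum_{u,v} a_{uv}x_{uv},\quad\text{subject to}\quad G(x)=\sum_{u,v} b_{uv}x_{uv}\le B,\quad x\in D,$$

where D is the set of assignments with F(x) ∉ Γ.

We need only one profit matrix. Let n be even, and call the first n/2 rows and the first n/2 columns *marked*. Throughout the paper,

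$$a_{uv}=1 \text{ if } u \text{ and } v \text{ are both marked},\qquad a_{uv}=0 \text{ otherwise}. \tag{1}$$

Thus F takes the values 0, 1, …, n/2, and Γ is a proper subset of these values.

Suppose that the profits and gaps are permanent, while b and B change from day to day. Then one would like to model D once by linear constraints. A *relaxation of size r* is a set Q ⊇ D that is the projection of a polyhedron given by r inequalities and any number of equations. It may depend on a and Γ, but not on b or B. It has *guarantee* ρ ≥ 1 if

$$G(x)\ge \frac1\rho\,\min_{x'\in D}G(x')\qquad\text{for all } x\in Q \text{ and all 0-1 matrices } b.$$

If this fails, then for some b and B the relaxed problem is feasible although every member of D consumes more than ρB.

For the knapsack problem, gaps are cheap in this sense. Let A be the total profit. The subsets of items that avoid the gaps correspond to paths in the profit-based dynamic programming network used in [6]. Their convex hull is therefore a projection of a flow polytope of size O(nA), see [10]. Paths in acyclic graphs behave in the same way. Since all assignments are described by n² inequalities, one may hope for a similar result for A-Gaps. We prove the opposite.

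**Theorem 1.** *There is an absolute constant c > 0 with the following property. Let the profits be given by (1). Let f and g be adjacent integers in [0, n/2] with f ∈ Γ and g ∉ Γ, and put h = min{g, n/2 − g}. Then every relaxation of size r with guarantee ρ satisfies*

$$\rho\,\ln^2(2\rho)\,\ln\big(n(r+1)\big)\ \ge\ c\,h .$$

The closest earlier result is due to Jia, Svensson and Yuan [9], who built on Rothvoss [14]. They proved a 2^{Ω(n)} bound for exact descriptions of red-blue bipartite perfect matchings when all red counts but one are forbidden, or all even counts are. Theorem 1 needs only one forbidden value, and it remains superpolynomial for nearly linear ρ.

Section 2 gives upper bounds. Section 3 proves Theorem 1. Section 4 discusses consequences and related work.

## 2 Computational complexity and upper bounds

The lower bound is not caused by computational hardness. The next proposition follows the known argument for a parity constraint, see [9].

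**Proposition 1.** *If Γ = {f}, then G can be minimized over D in polynomial time.*

**Proof.** Take an assignment of minimum consumption. If its profit is not f, we are done. Otherwise, no alternating cycle decreases G, so it is optimal to apply one cheapest alternating cycle that changes F. In the exchange digraph, dynamic programming finds a cheapest closed walk with at most n arcs and a non-zero change of F. This walk contains a suitable cycle of no greater cost. ∎

**Proposition 2.** *For every Γ there is a relaxation of size O(n²2^{n/2}) with guarantee 1. If Γ is a single gap, there is a relaxation of size O(n²) with guarantee n/2.*

**Proof.** By Balas [2], the convex hull of a union of polytopes of sizes $r_i$ has size at most $\sum_i(r_i+1)$. Prescribing which marked rows go to marked columns defines a face of the assignment polytope on which F is constant. This proves the first claim.

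Let Γ = [f₁, f₂]. Let Q be the convex hull of the doubly stochastic matrices with F(x) ≤ f₁ − 1 or F(x) ≥ f₂ + 1. Write a matrix of either sort as a convex combination of assignments. Since 0 ≤ F ≤ n/2, the members of D have total weight at least 2/n. Hence G(x) is at least 2/n times the minimum over D, and this inequality extends to Q by convexity. ∎

## 3 Problem with a forbidden value next to a permitted one

Exchanging marked and unmarked columns replaces F by n/2 − F, so we may assume g = f + 1. We may also assume h ≥ 1. Fix a relaxation of size r with guarantee ρ, and put

$$\theta=1/\rho,\qquad J=\lceil\log_2(2\rho)\rceil,\qquad \ell=\ln\big((r+1)n^4\big),\qquad \varepsilon=\ell J/h .$$

It suffices to bound ρJε from below by an absolute constant. We therefore suppose that

$$\rho J\varepsilon\le c_0 \tag{2}$$

for a sufficiently small absolute constant c₀, and derive a contradiction. Constants in O(·) are absolute and do not depend on c₀.

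Informally, the relaxation must distribute a weight ν − θ among ν edges that violate a certain equation. An edge violating it by 1 receives at most 1 − θ. We show that this deficit nearly doubles when the violation doubles. However, a deficit cannot exceed 1.

### 3.1 Reduction to a random experiment

A *potential* π gives an integer to each row and column. Its *balance* is its sum over the columns minus its sum over the rows. The *excess* of an edge (u, v) is $a_{uv}+\pi(u)-\pi(v)$. An edge is *tight* if its excess is zero, and *loose* otherwise. Let ν(π, M) be the number of loose edges in a matching M.

Let π have balance f, and let b be the indicator matrix of its loose edges. An assignment with only tight edges has profit f. Hence G ≥ 1 on D, and G ≥ θ on Q.

As in [16, 3], Farkas' lemma expresses G − θ as a non-negative constant plus a non-negative combination of the slacks of the r inequalities. Fix a preimage in the polyhedron for each assignment of profit g. We obtain

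$$\nu(\pi,M)-\theta=n\sum_{i=0}^{r}\alpha_i(\pi)\beta_i(M),\qquad 0\le\alpha_i,\beta_i\le1, \tag{3}$$

for all π of balance f and all M of profit g. For the upper bounds in (3), let the multipliers depend only on b and scale each non-zero $\alpha_i$ to have maximum 1. Then $\beta_i\le1$, since the left side is at most n.

We divide the rows and columns into an *active part* and *inactive blocks*, each with equally many rows and columns. An inactive block carries one of the following:

- a fixed potential and a fixed tight perfect matching;
- a fixed perfect matching and two potentials that make it tight, one of which is chosen by a fair coin;
- a fixed potential and two tight perfect matchings, one of which is chosen by a fair coin.

The coins are independent. They affect neither profit nor balance.

The active part has a perfect matching M₀ and a potential π₀ under which M₀ has total excess 1. A *state* (π, M) consists of a potential and a perfect matching on the active part, with the same balance as π₀ and the same profit as M₀.

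The active part and the blocks specified below will use at most h rows. An assignment of profit g has g or n/2 − g edges of each of the four mark patterns, and both numbers are at least h. We can thus cover the remaining vertices by fixed one-edge blocks so that the total profit is g. Every state then extends to independent random objects $\bar\pi$ of balance f and $\bar M$ of profit g.

Let T be a uniformly random permutation of the rows and of the columns that preserves marks. For ω = (i, T), define

$$p(\pi)=n\,\mathbb E_{\rm coins}\,\alpha_i(T\bar\pi),\qquad q(M)=\mathbb E_{\rm coins}\,\beta_i(T\bar M).$$

These are functions of ω. For any such function X, write $\langle X\rangle=\sum_i\mathbb E_T X$. The *value* of a state is p(π)q(M). By (3),

$$\langle p(\pi)q(M)\rangle=\nu(\pi,M)-\theta. \tag{4}$$

If σ is a mark-preserving permutation of the active part, then Tσ is distributed as T. So applying σ to all potentials and matchings inside a bracket ⟨·⟩ does not change the bracket. We refer to this as *symmetry*.

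### 3.2 Local moves

Write $t_+=\max\{t,0\}$ and $\psi(\lambda)=(1-\lambda)_+^2$. The function ψ is convex and non-increasing.

Extend a function $H:\{0,1\}^{3m}\to[0,1]$ to words $z\in\{0,1,*\}^{3m}$ by averaging over the positions that hold ∗. Let $z^k$ be z with its k-th bit flipped, and put

$$\Phi(z)=\sum_{k:\,z_k\ne *}\psi\big(H(z^k)/H(z)\big).$$

All terms are taken to be zero if H(z) = 0.

**Lemma 1.** *If z is a uniformly random word with exactly m copies of each symbol, then*

$$\Pr\big[H(z)\ge e^{-\ell}\text{ and }\Phi(z)>768\,\ell\big]\le(2m+1)e^{-\ell}.$$

**Proof.** Reveal the bits of a uniform $y\in\{0,1\}^{3m}$ in a uniformly random order. Let z(j) be the word after j steps. Let $X_j\in[0,1]$ be the term of Φ(z(j)) that belongs to the bit revealed at step j, and let $Y_j=\Phi(z(j))/j$.

For 0 ≤ λ ≤ 1,

$$\sqrt{2+2\lambda}-1-\sqrt\lambda\ \ge\ \frac{(1-\sqrt\lambda)^2}{4}\ \ge\ \frac{(1-\lambda)^2}{16}\ \ge\ e^{(1-\lambda)^2/32}-1 .$$

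Apply this with λ equal to the ratio of the smaller to the larger of the two possible values of H at the next step. It shows that $\sqrt{H(z(j))}\exp(\sum_{k\le j}X_k/32)$ is a supermartingale for each fixed order. Thus

$$\mathbb E\Big[\sqrt{H(y)}\,\exp\Big(\sum_j X_j/32\Big)\Big]\le1 .$$

Now fix y and generate the order backwards. Given the positions revealed after step j, the mean of $X_j$ is $Y_j$. Hence the conditional mean of $e^{-X_j/32}$ is at most $e^{-Y_j/64}$, and

$$\mathbb E\,\exp\Big(\sum_j Y_j/64-\sum_j X_j/32\Big)\le1 .$$

The Cauchy–Schwarz inequality and $H\le H^{1/4}$ give

$$\mathbb E\Big[H(y)\exp\Big(\sum_j Y_j/128\Big)\Big]\le1. \tag{5}$$

Condition on the order and on z = z(2m) with H(z) > 0. Weight the completions y by H(y)/H(z). For j > 2m and a position k revealed in z, the weighted mean of $H(z(j)^k)/H(z(j))$ is at most $H(z^k)/H(z)$. Since ψ is convex and non-increasing, the weighted mean of $Y_j$ is at least Φ(z)/(3m).

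There are m such indices j. Jensen's inequality and (5) therefore give $\mathbb E[H(z)e^{\Phi(z)/384}]\le1$. By Markov's inequality, the event in the lemma has probability at most $e^{-\ell}$ for z = z(2m). It remains to condition on z having m zeros, which has probability at least 1/(2m + 1). ∎

Let (π, M) be a state and let Z be a set of tight edges of M. A *move* changes either π or M on the vertices of Z only.

- A *potential move* replaces π by π′. Some perfect matching of these vertices must be tight under both π and π′.
- A *matching move* replaces Z by another perfect matching Z′ of its vertices. Some potential must make both Z and Z′ tight.

We call the required matching or potential a *witness*. For example, adding an integer to both ends of a tight edge is a potential move.

The *size* of a move is |Z|. Its *kind* is the isomorphism type of Z together with the marks, the potential and the change. If the move takes the value V to V′, its *loss* is L = Vψ(V′/V), with L = 0 when V = 0.

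For each kind that we use, we choose a number m and include these inactive blocks:

- m − 1 fixed copies of Z with its potential before the move;
- m fixed copies of the new object together with a witness;
- m blocks that carry the witness, and in which a coin chooses between the old and the new object.

**Lemma 2.** *Consider such a move at (π, M). Let κ ∈ [0, 1] be a function of numbers q(M′), where every M′ is an active matching that contains Z. Then*

$$\langle\kappa L\rangle\le\frac{768\,\ell}{m}\,\langle\kappa V\rangle+n^{-2}.$$

**Proof.** Let $Z_1=Z$, and let $Z_2,\dots,Z_m$ be its fixed copies. Let $\lambda_k$ be the factor by which the value changes if the move is made on $Z_k$. Composing T with the exchange of $Z_1$ and $Z_k$ preserves κ and V, and it turns $\lambda_1$ into $\lambda_k$. Therefore

$$\langle\kappa L\rangle=\Big\langle\kappa V\cdot\frac1m\sum_{k=1}^m\psi(\lambda_k)\Big\rangle .$$

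Fix i and T. Consider $\alpha_i$ for a potential move, or $\beta_i$ for a matching move. Regard it as a function H of the choices old/new on the 3m blocks, including Z, averaged over all other coins. Then p(π)/n, or respectively q(M), equals H(z) for $z=(0^m,1^m,*^m)$. Moreover, $\sum_k\psi(\lambda_k)\le\Phi(z)$.

Composing T with a random permutation of the 3m blocks preserves its distribution and makes z the random word of Lemma 1. The ω with Φ(z) ≤ 768ℓ contribute at most the first term of the claim. Since V ≤ nH(z) ≤ n, the others contribute at most $(r+1)n(2m+2)e^{-\ell}$. This is at most $n^{-2}$, because 3m ≤ h ≤ n/4. ∎

### 3.3 The active part

A *site* s consists of three edges $e_s=(u_s,v_s)$, $e'_s=(u'_s,v'_s)$ and $e''_s=(u''_s,v''_s)$ of M₀, with all ends unmarked. We use sites $P,N,S_0,\dots,S_{J-1}$ and 2(K − 1) *spare* sites, where K is fixed below.

We define potentials $\pi_0,\tilde\pi_0,\pi_1,\dots,\tilde\pi_{J-1},\pi_J$. Under π₀, the row $u_P$ has potential 1 and all other site vertices have potential 0. Let $d=2^j$.

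- To pass from $\pi_j$ to $\tilde\pi_j$, add d to $u_{S_j}$ and $v_N$.
- To pass from $\tilde\pi_j$ to $\pi_{j+1}$, add d to $u_P$ and $v_{S_j}$.

We call these steps *transfers*. The table shows the resulting (row, column) potentials. All other edges of M₀ will be tight.

| potential | $e_P$ | $e_{S_j}$ | $e_N$ | loose edges of M₀ |
|---|---|---|---|---|
| $\pi_j$ | (d, 0) | (0, 0) | (0, d − 1) | 1 if j = 0, otherwise 2 |
| $\tilde\pi_j$ | (d, 0) | (d, 0) | (0, 2d − 1) | 3 |
| $\pi_{j+1}$ | (2d, 0) | (d, d) | (0, 2d − 1) | 2 |

Each transfer has its own auxiliary vertices, which turn it into a permutation. Suppose it adds d to a row u and a column v. Let γ be the potential of v minus that of u before the transfer, so that |γ| ≤ d. Add to M₀ a *chain* of 2|γ| new edges:

- if γ > 0, repeat γ times the pair (marked row, unmarked column), (unmarked row, marked column);
- if γ < 0, repeat |γ| times the pair (marked row, marked column), (unmarked row, unmarked column).

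The *links* join u to the first column of the chain, each row of the chain to the next column, and the last row to v. If γ = 0, the only link is (u, v). The profit of the links exceeds that of the chain by exactly γ. We can therefore give the chain potentials that make both its edges and the links tight just before the transfer.

Let R consist of u, v and the vertices of the chain. Add a copy $\hat R$ of R with the same marks, and let M₀ match it by the copies of the links. Give $\hat R$ the potentials that R has just before the transfer, increased by d. The chain and $\hat R$ carry these potentials from π₀ until this transfer.

Let σ exchange R and $\hat R$. The transfer is the application of σ to the potential. It adds d on R and subtracts d on $\hat R$, so all auxiliary edges of M₀ remain tight. We will use three properties:

1. σ is a mark-preserving involution.
2. σM₀ contains the links, which are tight before and after the transfer.
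3. M₀ and σM₀ have equal profit and differ by one alternating cycle. Its M₀-edges are the two site edges, the chain, and the edges on $\hat R$.

We now fix the remaining parameters. The proofs below use O(J) kinds of moves, all defined by the active part alone. For a kind of size t, put $m=\lfloor h/(C_1Jt)\rfloor$. The absolute constant C₁ ≥ 1 is chosen so that these blocks use at most h/2 rows in total. Put

$$C_2=1536\,C_1,\qquad K=\lfloor 1/(64C_2\varepsilon)\rfloor .$$

Every move has size O(ρ) or at most 4K. The active part has O(ρ) + 6(K − 1) rows. By (2), for small c₀ we have K ≥ 2, every m is positive, and the active part has at most h/2 rows. For a move of size t, Lemma 2 gives

$$\langle\kappa L\rangle\le C_2\,t\,\varepsilon\,\langle\kappa V\rangle+n^{-2}. \tag{6}$$

Note also that ε ≥ 1/n.

### 3.4 Free and pinned sites

For a site s, let $M_s$ be M₀ with the columns of $e_s$ and $e'_s$ exchanged. Call s *free* at ω if $q(M_s)\ge q(M_0)/2$, and *pinned* otherwise. Let $\varphi_s$ be the indicator that s is free. It does not depend on the active potential.

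**Lemma 3.** *Let $\pi=\tilde\pi_j$ and $\pi'\in\{\pi_j,\pi_{j+1}\}$. Let s₁, s₂ be the sites of the transfer between them, and let s₃ be the remaining site among $P,S_j,N$. Let w be $\varphi_{s_1}\varphi_{s_2}$ or $\varphi_{s_1}\varphi_{s_2}(1-\varphi_{s_3})$. Then*

$$\langle w\,p(\pi)q(M_0)\rangle\le\langle w\,p(\pi')q(M_0)\rangle+O(2^j\varepsilon).$$

**Proof.** Let σ be the involution of the transfer. Define w′ like w, with σM₀ and $\sigma M_s$ in place of M₀ and $M_s$. Put

$$W=w\,q(M_0),\qquad W'=w'\,q(\sigma M_0),\qquad p=p(\pi),\qquad p'=p(\pi').$$

Applying σ exchanges W with W′ and p with p′. By symmetry,

$$\langle W(p-p')\rangle=\tfrac12\langle(W-W')(p-p')\rangle\le\langle(W-W')_+(p-p')_+\rangle. \tag{7}$$

Steps 1–4 below list O(1) moves, and the list does not depend on ω. Each move has size $O(2^j)$ and starts at a state with O(1) loose edges. For states that use σM₀, this follows from ν(π, σM₀) = ν(π′, M₀) ≤ 2. Let Λ be the sum of the losses of these moves. By (4) and (6), $\langle\Lambda\rangle=O(2^j\varepsilon)$. It therefore suffices to prove, for every ω, that

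$$(W-W')_+(p-p')_+\le10^5\Lambda. \tag{8}$$

Let V₀ = p·q(M₀). The left side of (8) is at most wV₀, so we may assume w = 1 and $\Lambda<10^{-5}V_0$. Put $\eta=\sqrt{10\Lambda/V_0}<0.01$. A listed move that starts from a value of at least V₀/10 multiplies the value by at least 1 − η.

This starting condition holds inductively for each move that we apply. Its potential is reached from π by at most seven potential moves, and its matching M has q(M) ≥ 0.4 q(M₀).

*Step 1 (clearing a site).* Let s ∈ {s₁, s₂, s₃}. Exchanging the columns of $e'_s$ and $e''_s$ is a matching move at (π, M₀). It gives a matching $M'_s$ with $q(M'_s)\ge(1-\eta)q(M_0)$.

Suppose a matching M° contains $(u'_s,v_s)$ and has q(M°) ≥ 0.4 q(M₀). Let (ξ, ζ) be the potentials of $e_s$. To *clear s using M°*, make three potential moves:

- with the matching M₀, add ζ to the ends of $e'_s$ and $e''_s$;
- with M°, add ξ − ζ to the ends of $(u'_s,v_s)$;
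- with $M'_s$, add ξ − ζ to the ends of $(u''_s,v'_s)$.

Each edge is tight when it is shifted. Afterwards $e_s$ and $e'_s$ have potentials (ξ, ξ), so both are tight.

Since w = 1, we can clear s₁ using $M_{s_1}$ and then s₂ using $M_{s_2}$. Call the resulting potential π\*.

*Step 2 (comparing matchings).* Let M be one of $\sigma M_0$, $\sigma M_{s_1}$ and $\sigma M_{s_2}$. It differs from M₀ by the cycle in property 3, possibly lengthened through $e'_{s_1}$ or $e'_{s_2}$. All M₀-edges of this cycle are tight under π\*.

Since M and M₀ have equal profit, some potential makes the whole cycle tight. We reach it from π\* by one potential move with witness M₀. Then both M₀ → M and M → M₀ are matching moves, and so

$$(1-\eta)\,q(M_0)\le q(M)\le q(M_0)/(1-\eta).$$

In particular, the factors of w′ that belong to s₁ and s₂ equal 1.

*Step 3 (the third site).* Suppose w has the factor $1-\varphi_{s_3}$, but the corresponding factor of w′ is zero. Then $q(\sigma M_{s_3})\ge q(\sigma M_0)/2\ge0.4\,q(M_0)$. The permutation σ fixes the vertices of s₃, so starting from π we can clear s₃ using $\sigma M_{s_3}$.

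Now $M_0\to M_{s_3}$ is a matching move. Hence $q(M_{s_3})\ge(1-\eta)q(M_0)$, and s₃ is free. This contradicts w = 1. We conclude that w′ = 1 in all cases, and that W − W′ ≤ η q(M₀).

*Step 4 (comparing potentials).* Starting from π, shift R to its values under π′, using the matching σM₀. Then shift $\hat R$, using M₀. These two potential moves lead to π′, so p − p′ ≤ 2ηp.

The left side of (8) is thus at most 2η²V₀ = 20Λ. ∎

**Lemma 4.** *For any two distinct sites $s_1,s_2\in\{P,S_j,N\}$,*

$$\big\langle(1-\varphi_{s_1})(1-\varphi_{s_2})\,p(\tilde\pi_j)q(M_0)\big\rangle=O(\varepsilon).$$

**Proof.** Put $\kappa=(1-\varphi_{s_1})(1-\varphi_{s_2})$, $V=p(\tilde\pi_j)q(M_0)$ and μ = ⟨κV⟩. Form two disjoint groups of K sites. Group k consists of $s_k$ and K − 1 spare sites.

Let (ξ, ζ) be the potentials of $e_{s_k}$. For each spare site s of group k, give $e_s$ the potentials (ξ, ζ) and give $e''_s$ the potentials (ζ, ξ). Doing this in both groups is one potential move of size 4(K − 1). Its witness consists of the edges $(u_s,v''_s)$ and $(u''_s,v_s)$. The new potential $\pi^\sharp$ satisfies $\nu(\pi^\sharp,M_0)<4K$.

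Consider also the matching moves $M_0\to M_s$ at $(\tilde\pi_j,M_0)$, for all spare sites s. They have size 2 and are all of one kind.

Call ω *bad* if $p(\pi^\sharp)<p(\tilde\pi_j)/2$ or some spare site is pinned. For a bad ω, one of these moves has loss at least V/4. There are fewer than 2K moves, and their total size is less than 8K. The matchings that define κ contain all spare edges, so (6) applies to each move. It gives

$$\langle\kappa V\,\mathbf 1_{\rm bad}\rangle\le32\,C_2K\varepsilon\mu+8K/n^2\le\mu/2+8/n .$$

For sites s and s′ from the two groups, let E(s, s′) be the event that they are the only pinned sites of these groups. If κ = 1 and ω is not bad, then E(s₁, s₂) holds. Hence

$$\big\langle\mathbf 1_{E(s_1,s_2)}\,p(\pi^\sharp)q(M_0)\big\rangle\ge\mu/4-4/n .$$

Permuting the pairs $(e_s,e'_s)$ within a group preserves $\pi^\sharp$ and M₀, and it permutes the matchings $M_s$. By symmetry, the same bound holds for all K² events E(s, s′). These events are disjoint, so (4) gives K²(μ/4 − 4/n) ≤ 4K. Therefore μ ≤ 16/K + 16/n = O(ε). ∎

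### 3.5 Proof of Theorem 1

Define the *deficit*

$$\delta_j=1-\big\langle(1-\varphi_P)\,p(\pi_j)q(M_0)\big\rangle .$$

Clearly $\delta_J\le1$. Since ν(π₀, M₀) = 1, equation (4) gives δ₀ ≥ θ.

Fix j < J and write $S=S_j$. For every ω,

$$1\le\varphi_P\varphi_S+(1-\varphi_P)\varphi_S\varphi_N+(1-\varphi_S)\varphi_P\varphi_N+\sum_{\{s,s'\}}(1-\varphi_s)(1-\varphi_{s'}),$$

where the sum is over the three pairs from {P, S, N}. Multiply by $p(\tilde\pi_j)q(M_0)$ and take brackets. The left side becomes 3 − θ. We bound the terms on the right.

- By Lemma 3 with $\pi'=\pi_{j+1}$, the first term is at most $\langle\varphi_P\,p(\pi_{j+1})q(M_0)\rangle+O(2^j\varepsilon)$. By (4), this bracket equals $1-\theta+\delta_{j+1}$.
- By Lemma 3 with $\pi'=\pi_j$, the second term is at most $1-\delta_j+O(2^j\varepsilon)$.
- The third term equals the second, since exchanging the sites P and S preserves $\tilde\pi_j$ and M₀.
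- The sum is O(ε) by Lemma 4.

It follows that

$$\delta_{j+1}\ge2\delta_j-O(2^j\varepsilon).$$

Divide by $2^{j+1}$ and sum over j. This yields

$$\theta/2\ \ge\ 2^{-J}\ \ge\ 2^{-J}\delta_J\ \ge\ \theta-O(J\varepsilon).$$

So ρJε is at least an absolute positive constant, which contradicts (2) when c₀ is small enough. Hence ρJ²ℓ > c₀h. Since J = O(ln(2ρ)) and ℓ ≤ 4 ln(n(r + 1)), the theorem follows. ∎

Taking f = n/4 and g = n/4 + 1, and using Proposition 2, we obtain the following.

**Statement 1.** *Let n be divisible by 4, let the profits be given by (1), and let Γ = {n/4} or Γ = [0, n/4].*

1. *Every relaxation of polynomial size has guarantee Ω(n/log³ n), and guarantee n/2 is achieved with size O(n²).*
2. *For fixed 0 < δ < 1, guarantee $n^{1-\delta}$ requires size $\exp(\Omega(n^{\delta}/\log^2 n))$.*
3. *For fixed ρ ≥ 1, the minimum size of a relaxation with guarantee ρ is $2^{\Theta(n)}$.*

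## 4 Conclusions and extensions

For the instances of Statement 1, the obvious model is to branch on the side of the gap. No relaxation of polynomial size improves its guarantee by more than a factor O(log³ n). Both instances have gaps polynomially close to zero, which is the case for which [6] gives approximation schemes for the knapsack problem.

The bound concerns linear models that are independent of the resource coefficients. It is not a bound on running time, as Proposition 1 shows. On the algorithmic side, a polynomial algorithm for exact bipartite matching has been announced by Du [7].

Theorem 1 also covers the exact problem, in which only the value g is permitted. It covers every non-trivial congruence condition on F with a fixed modulus as well. It thus extends the bounds of [9] for the exact and parity problems to nearly linear approximation factors. Nägele, Nöbel and Zenklusen [11] study a different aspect of the parity polytope, namely the coefficients of its facets. Forbidding solutions is much easier than forbidding values: Angulo, Ahmed, Dey and Kaibel [1] showed that deleting polynomially many vertices of a 0-1 polytope preserves polynomial size.

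Several ideas in Section 3 come from earlier work.

- The inequalities defined by potentials are an integer analogue of the labeling inequalities in [9].
- Random blocks in which only one factor of (3) varies go back to Razborov [13].
- The comparison of K² disjoint events with a slack of order K follows Rothvoss [14].
- Estimates in which errors enter only to second order, as in (7), were used for set disjointness by Braverman and Moitra [5] and by Göös and Watson [8].

For non-bipartite matching, slack matrices with a fixed additive shift were studied in [4, 15], and for semidefinite programs in [12]. Those results concern odd-set inequalities, which rest on parity. A single forbidden value provides no parity, and the doubling of the deficit takes its place here.

We have not determined whether the logarithmic factors in Theorem 1 are necessary. Nor have we proved matching upper bounds between the two ends of the trade-off in Statement 1.
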